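# Multicategory classification using difference convex losses: exact guarantees at critical, d-stationary and locally optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonconvex losses are widely used in robust classification. They are justified by Fisher consistency, which concerns global minimizers. However, the difference convex algorithm only certifies a critical point, and its refinements certify a directional stationary (d-stationary) point. In this paper, we determine the statistical value of these certificates when the classifier uses $m$ functions and the loss is chosen optimally from a broad class of tame losses. Over all finite prediction problems with costs in $[0,1]$, the best possible guarantee on the conditional excess risk is exactly $1$ at critical points and exactly $1/m$ at d-stationary points. At local minimizers it is $0$ as soon as $m\ge3$. Indeed, every problem has a Fisher consistent piecewise linear-quadratic loss in three variables whose local minimizers are all global. For ordinary classification with many classes, the first two guarantees have the orders $1/m$ and $1/m^2$. We also determine, up to a factor of about two, the number of functions needed for exact consistency at d-stationary points. For $k$ classes it is exactly $k-1$, so the dimension of the angle-based framework is optimal without any convexity assumption.

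**Keywords** Difference convex algorithm · Directional stationarity · Fisher consistency · Calibration dimension · Local minimizer

**Mathematics Subject Classification** 90C26 · 62H30

## 1 Introduction

Most classifiers are trained by minimizing a surrogate loss of a vector of classification functions. Two basic questions arise in the design of such a method. The first is whether the loss is Fisher consistent, that is, whether minimizing the conditional risk recovers the Bayes rule. The second is how many functions must be estimated. For $k$ classes, the angle-based framework of Zhang and Liu [20] uses $k-1$.

For convex losses these questions are closely linked. Ramaswamy and Agarwal [14] proved that a consistent convex loss needs $k-1$ functions, and gave a lower bound for general cost matrices; see also [6]. Nueve et al. [11] used fewer functions at the price of low-noise assumptions. In structured problems the obstruction can be severe. For example, the multi-label Jaccard measure requires exponentially many functions [22].

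Robust classifiers are often built from nonconvex losses. Wu and Liu [19] truncated the hinge loss, and Zhang, Pham, Fu and Liu [21] developed two truncated losses in the angle-based framework. Both papers study Fisher consistency at global minimizers, and both compute with the difference convex algorithm (DCA, [9]), which finds critical points. Pang, Razaviyayn and Alvarado [12] showed how to compute d-stationary points, which satisfy a stronger condition. In closing, [21] asks for a better understanding of the computed solutions in the light of [12]. Related work has studied sparsity [1], asymptotics [13] and computation [16] of d-stationary points for given losses. To our knowledge, it is not known how much the stronger certificate can be worth in classification risk.

In this paper, we answer this question at the level of the conditional risk. Suppose that we may design the loss and the prediction rule, using $m$ functions, and that the solver may return any solution of a given type. The best guarantees on the excess risk are as follows.

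| Type of solution | Worst case over cost matrices | $k$ classes, $k\ge 2m+2$ |
|---|---|---|
| Critical point | $1$ | $\Theta(1/m)$ |
| d-stationary point | $1/m$ | $\Theta(1/m^2)$ |
| Local minimizer, $m\ge3$ | $0$ | $0$ |

The first row is a baseline, whose lower bounds adapt the argument of [14]. It says that at critical points, nonconvex losses do essentially no better than convex ones. The other two rows are the main results. They show that the dimension barriers for convex losses weaken greatly at d-stationary points and disappear at local minimizers.

The last row has precursors in geometry. Banchoff [3] used complete graphs to build polyhedral surfaces on which a generic linear function has a single local minimum. Genericity is unavailable here, because ties between class probabilities create flat edges of spurious minimizers. Dimension-raising open maps on three-dimensional manifolds [18] avoid ties, but they cannot be Lipschitz. Our construction handles all ties with finitely many quadratic pieces.

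The paper proceeds as follows. Section 2 sets up the problem and constructs four losses. Section 3 describes the solution concepts. The theorems are stated in Sect. 4, and their scope is discussed in Sect. 5. Proofs are given in the "Appendix".

## 2 Methodology

We fix notation in Sect. 2.1 and introduce the new losses in Sect. 2.2.

### 2.1 Review of surrogate losses

A prediction problem $L$ consists of labels $y\in\{1,\dots,k\}$, actions $a\in\{1,\dots,N\}$ with $N\ge2$, and cost vectors $\ell_a\in[0,1]^k$. Let $\Delta$ be the probability simplex in $\mathbb R^k$, and let $P\in\Delta$ be the conditional distribution of the label given the predictors. Write
$$\rho_a=\langle P,\ell_a\rangle,\qquad \rho^*=\min_a\rho_a .$$
The excess risk of $a$ is $\rho_a-\rho^*$, and $a$ is *Bayes* if this is zero. In the *top-$r$ problem*, the actions are the sets $A$ of $r$ labels and the cost is $I\{y\notin A\}$. Ordinary classification is the case $r=1$. We write $e_j$ for a standard basis vector and $\mathbf 1$ for the vector of ones.

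A method with $m$ functions consists of a loss $\phi=(\phi_1,\dots,\phi_k):\mathbb R^m\to[0,\infty)^k$ and a prediction rule $\pi:\mathbb R^m\to\{1,\dots,N\}$. If the classification functions take the value $u=f(x)$, the conditional risk is
$$S_P(u)=\langle P,\phi(u)\rangle .$$
The method is Fisher consistent if $\pi(u)$ is Bayes whenever $u$ minimizes $S_P$.

We call $\phi$ *admissible* if the following conditions hold.

1. Each $\phi_y=G_y-H_y$ is a difference of finite convex functions (DC).
2. The map $\phi$ is *tame*: it is semialgebraic or, more generally, definable in an o-minimal structure on the real field [17].
3. The set $E=\phi(\mathbb R^m)+\mathbb R^k_+$ is closed.

The first condition makes $\phi$ locally Lipschitz and directionally differentiable. The second allows finite formulas in polynomials, maxima, exponentials and logarithms. The third holds if $\phi$ is piecewise affine or $\sum_y\phi_y$ is coercive. It ensures that $S_P$ has a minimizer when all $P_y>0$. No condition is placed on $\pi$.

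### 2.2 Difference convex losses with few functions

Each of our losses is first defined on a compact polyhedron $K$ and then extended by an exact penalty. A continuous function is piecewise linear-quadratic (PLQ) if it is quadratic on each of finitely many polyhedra covering its domain.

**Lemma 1** *Let $K\subset\mathbb R^m$ be a finite union of simplices, and let $g:K\to[0,\infty)^k$ be piecewise affine (respectively, PLQ). Then $g$ extends to an admissible piecewise affine (respectively, PLQ) loss $\phi$ with the following property. If $\bar u\in K$ is nearest to $u$ in the maximum norm, then for all $y$,*
$$\phi_y(u)\ge\phi_y(\bar u)+\|u-\bar u\|_\infty,\qquad \phi_y'(u;\bar u-u)\le-\|u-\bar u\|_\infty. \tag{1}$$

We extend a rule on $K$ by fixing a nearest point and setting $\pi(u)=\pi(\bar u)$.

**Loss 1.** This loss tests actions against a decreasing sequence of thresholds. For actions $a_1,\dots,a_{m-1}$ and $1\ge t_1\ge\dots\ge t_{m-1}\ge0$, let
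$$u=\Big(t_1,\dots,t_{m-1},\sum_{i=1}^{m-1}t_ia_iN^{-i}\Big),\qquad g(u)=m\mathbf 1+\sum_{i=1}^{m-1}t_i\Big\{\ell_{a_i}-\Big(1-\frac im\Big)\mathbf 1\Big\}. \tag{2}$$
Let $K$ be the set of these points. The point $u$ determines every $a_i$ with $t_i>0$. Indeed, a first disagreement at index $i$ changes the last coordinate by at least $t_iN^{-i}$, and all later terms together change it by strictly less. Hence $g$ is well defined. The *depth* of $u$ is the number $j$ of positive $t_i$. We set $\pi(u)=a_j$, and predict arbitrarily if $j=0$.

**Loss 2.** This loss is for ordinary classification with $m\ge3$. Let $q=\lfloor(m+1)/2\rfloor$ and $\theta>2/\{q(q-1)\}$. For $z\in\Delta$ with at most $q$ nonzero entries, let
$$u=\sum_y z_y\,(y,y^2,\dots,y^m),\qquad g_y(u)=1-z_y+\theta\sum_{a<b}\min(z_a,z_b). \tag{3}$$
The difference of two such vectors $z$ sums to zero and has at most $m+1$ nonzero entries. By the Vandermonde determinant, $u$ therefore determines $z$. The rule predicts a class with the *smallest positive* weight $z_y$. As in the frequent-item algorithm of [10], the construction uses the fact that few classes can have large probability.

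**Loss 3.** Let $Q=\operatorname{conv}\{\ell_1,\dots,\ell_N\}+\mathbb R_+^k$, and let $D(L)$ be the largest dimension of a bounded face of $Q$. The bounded faces are those exposed by strictly positive vectors, so
$$D(L)=\max_{P>0}\ \dim\operatorname{aff}\{\ell_a: a\text{ is Bayes for }P\}. \tag{4}$$
The differences between points of two bounded faces span a space of dimension at most $2D(L)+1$. Thus a generic linear map into $\mathbb R^{2D(L)+1}$ is injective on the union of the bounded faces. Let $K$ be the image and $g$ the inverse map. The rule predicts an action whose cost vector is a vertex of the smallest face containing $g(u)$.

**Loss 4.** Define a graph $\Gamma$ with vertices $p_{ab}$ and $q_{ab}$ for all ordered pairs of distinct actions. It has an *exchange edge* $p_{ab}q_{ab}$ for each pair, and an *idle edge* $q_{ab}p_{bc}$ whenever $a\ne b$ and $c\ne b$. Put $z(p_{ab})=e_a$ and $z(q_{ab})=e_b$, and extend $z$ affinely along the edges. Thus $z$ is a mixture of at most two actions, and it is constant on idle edges.

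A *route* for $(a,b,c)$ is a walk $\omega:[0,n]\to\Gamma$ that crosses one edge per unit time and has three parts. It first goes from $p_{ab}$ to $q_{ab}$. It then uses only idle edges incident to $q_{ab}$, crossing each at least once. It finally goes from $p_{bc}$ to $q_{bc}$. For each triple choose a route, and glue a *page* $[0,n]\times[0,1]$ to $\Gamma$ by identifying $(t,0)$ with $\omega(t)$.

**Lemma 2** *The routes can be chosen so that the resulting complex has a piecewise linear embedding in $\mathbb R^3$.*

Let $K$ be the embedded complex. On the page of $(a,b,c)$, write $z(t)=z(\omega(t))$ and define
$$g(t,s)=\sum_{j=1}^N z_j(t)\ell_j+s^2\mathbf 1-s\,w(t)(\ell_b-\ell_c),\qquad w(t)=\min\Big\{\frac t{n-1},\,n-t\Big\}. \tag{5}$$
These formulas agree on $\Gamma$, and (8) below shows that $g\ge0$. The rule predicts the action with the largest weight $z_j(t)$, with ties broken by index. Informally, if $c$ is better than $b$, one can descend into the page, and the growing weight $w$ leads along it to the edge that exchanges $b$ for $c$.

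As a remark, all four losses can be made bounded, like the truncated losses of [21]. Suppose $K\subset(-R,R)^m$. Let $\sigma$ be the odd function equal to $t$ on $[0,R]$ and to $R+(t-R)/(1+t-R)$ for $t>R$, applied coordinatewise. Then $\phi\circ\sigma$ is bounded and tame, and it is DC by the composition theorem of [7]. Since $\sigma$ is a diffeomorphism onto an open cube, (1) shows that the set $E$, the d-stationary points and the local minimizers are unchanged.

## 3 Solutions computed by difference convex algorithms

Write $G_P=\sum_yP_yG_y$ and $H_P=\sum_yP_yH_y$. From a point $u$, DCA selects $h\in\partial H_P(u)$ and minimizes $G_P-\langle h,\cdot\rangle$. It can remain at $u$ exactly when $u$ is *critical*:
$$\partial G_P(u)\cap\partial H_P(u)\ne\emptyset .$$
The point is *d-stationary* if $S_P'(u;v)\ge0$ for all $v$. The method of [12] computes such points when $H_P$ is a maximum of finitely many smooth convex functions, which covers Losses 1–3. Local minimizers are d-stationary, and d-stationary points are critical. For piecewise affine functions, d-stationarity is equivalent to local minimality. For PLQ functions, local minimality is equivalent to second-order directional stationarity [4].

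Define
$$\varepsilon_{\rm crit}(m,L)=\inf_{\phi,\pi}\ \sup\{\rho_{\pi(u)}-\rho^*:\ P\in\Delta,\ u\text{ is critical for }S_P\},$$
where the infimum is over admissible losses on $\mathbb R^m$, their DC decompositions, and all rules. Define $\varepsilon_{\rm d}(m,L)$ and $\varepsilon_{\rm loc}(m,L)$ in the same way for d-stationary points and local minimizers.

An upper bound on the supremum is a bound on the excess risk of any classifier whose values $f(x)$ solve the conditional problems. Conversely, suppose that the label has law $P$ independently of the predictors. If $u$ is d-stationary for $S_P$, then $f\equiv u$ is d-stationary for the population risk over any linear space of bounded functions containing the constants.

Fisher consistency alone gives no such guarantee. Let $W_1,\dots,W_k\in\mathbb R^{k-1}$ be the unit vertices of the simplex used in [20]. Both losses of [21] are constant near $tW_2$ for large $t$. For $P=e_1$, this point is a local minimizer with excess risk $1$.

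With $k-1$ functions the defect is easily removed. Let
$$\phi_y(u)=\|\psi(u)-W_y\|^2,\qquad \psi(u)=2u/(1+\|u\|^2)^{1/2}. \tag{6}$$
This loss is bounded and has a bounded Hessian, so we may take $H_y$ quadratic. The set $E$ is closed, because projecting $\psi(u)$ onto the simplex does not increase any $\phi_y$. The only critical point satisfies $\psi(u)=\sum_yP_yW_y$, so $\langle W_j,\psi(u)\rangle=(kP_j-1)/(k-1)$ and the least-angle rule is Bayes. The question is what can be achieved with fewer functions.

## 4 Statistical properties

Our first theorem gives the exact worst-case value of each certificate.

**Theorem 1** *For every $m\ge1$,*
$$\sup_L\varepsilon_{\rm crit}(m,L)=1,\qquad \sup_L\varepsilon_{\rm d}(m,L)=\frac1m ,$$
*and both suprema are approached by top-$r$ problems. If $m\ge3$, then $\varepsilon_{\rm loc}(m,L)=0$ for every $L$. Moreover, for Loss 1 and $0\le\delta<1$, every $u$ with $S_P'(u;v)\ge-\delta\|v\|_\infty$ for all $v$ has excess risk at most $1/m+2\delta$.*

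Thus $\lceil1/\epsilon\rceil$ functions give excess risk at most $\epsilon$ at all d-stationary points, whatever the numbers of labels and actions. At critical points, no fixed number of functions gives any nontrivial guarantee for all problems. The same is therefore true of convex losses.

For ordinary classification, the gap between the two certificates is quadratic.

**Theorem 2** *For ordinary classification with $k\ge m+2$,*
$$\frac1{m+1}-\frac1k\le\varepsilon_{\rm crit}\le\frac2{m+1},\qquad \frac1{m+1}\Big(\frac1{m+1}-\frac1k\Big)\le\varepsilon_{\rm d}\le\frac8{m(m-2)},$$
*where the last inequality requires $m\ge3$. The bound $2/(m+1)$ holds for a convex loss.*

Next, we consider exact consistency.

**Theorem 3** *Let $m_{\rm d}(L)$ be the least $m$ for which some admissible method predicts a Bayes action at every d-stationary point of every $S_P$. Then*
$$D(L)\le m_{\rm d}(L)\le2D(L)+1 .$$
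*For ordinary classification, $m_{\rm d}=k-1$.*

The quantity (4) is the feasible subspace bound of [14], maximized over positive distributions. Theorem 3 extends that bound from convex losses to all admissible losses. It also shows that in this larger class the bound is tight, up to a factor of about two, for every cost matrix.

In particular, a piecewise affine loss needs $k-1$ functions to be consistent at all local minimizers. Allowing quadratic pieces removes the dependence on $k$.

**Theorem 4** *(a) For every problem $L$, Loss 4 is a PLQ loss on $\mathbb R^3$ with the following properties. For each $P\in\Delta$, every local minimizer of $S_P$ lies in the compact set $K$, is a global minimizer, and predicts a Bayes action. Furthermore,*
$$\rho_{\pi(u)}-\rho^*\le\tfrac83\{S_P(u)-\min S_P\}\qquad\text{for all }u\in\mathbb R^3. \tag{7}$$

*(b) Consider ordinary classification with $k\ge7$, and a Fisher consistent admissible method with $m\le2$. If all $S_P$ have minimizers, and these lie in a common bounded set, then some $S_P$ has a local minimizer that is not global.*

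Integrating (7) over the predictors gives a linear comparison between the excess risk and the excess surrogate risk. Its constant does not depend on the problem.

## 5 Discussion

We have shown that criticality, d-stationarity and local minimality have sharply different statistical consequences. The extra work of computing a d-stationary point can replace an arbitrarily large number of classification functions. Even so, exact consistency for $k$ classes at first-order solutions requires the full angle-based dimension. With second-order directional information, three functions suffice.

Like Fisher consistency itself, these results concern the conditional risk. A penalty, or a restriction to a linear or kernel class, may create further stationary points. We make no claim about running time, since the losses have many pieces and checking d-stationarity involves a search over actions. The rules for Losses 1 and 2 read the smallest nonzero coordinate, so their guarantees rest on stationarity and do not follow from a small objective gap. The sharp constants in Theorems 2 and 3 remain open.

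## Appendix

We use the following facts about tame sets [17]. They are closed under first-order definitions and have finitely many connected components. Finitely many bounded tame sets can be triangulated simultaneously. Their dimension equals their Hausdorff dimension and is not increased by tame maps. A tame set of dimension $d$ is locally a $d$-dimensional $C^1$ submanifold, except at a tame set of points of smaller dimension. For elementary piecewise linear topology we refer to [15].

*Proof of Lemma 1* Triangulate a cube containing $K$ in its interior, so that $K$ is a subcomplex and $g$ is polynomial on each of its simplices. For each vertex $v\in K$, let $\lambda_v$ be its barycentric coordinate function, extended by zero outside the cube.

In the affine case, $g=\sum_v g(v)\lambda_v$ on $K$. In the quadratic case, $g$ is a quadratic form in the barycentric coordinates of each simplex. Its coefficients are determined by the restrictions to vertices and edges, so $g=\sum_{v,v'}b_{vv'}\lambda_v\lambda_{v'}$ on all of $K$. These formulas define a compactly supported extension $\tilde g$, whose coordinates are $\Lambda$-Lipschitz in the maximum norm for some $\Lambda$. Set
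$$\phi_y=\tilde g_y+(\Lambda+1)\operatorname{dist}_\infty(\cdot,K).$$
The distance is piecewise affine, and at $u+t(\bar u-u)$ it is at most $(1-t)\|u-\bar u\|_\infty$ for $0\le t\le 1$. Together with the Lipschitz bound, this gives (1). Hence $\phi$ is nonnegative and coercive. It is DC because piecewise affine functions and products of DC functions are DC [7]. □

*Proof of Lemma 2* Embed $\Gamma$ in $\mathbb R^3$ with straight edges. Surround the vertices by small disjoint cubes, oriented so that the edges leave through the interiors of faces. Surround the remaining part of each edge by a thin convex prism, called a tube. Each tube meets two cubes in discs, called holes. The boundary $\Sigma$ of the union consists of the tube walls and one sphere with holes for each vertex.

Call a simple polygonal arc on $\Sigma$ *straight* if it meets the tube walls only in full segments parallel to their axes. Such an arc determines a walk in $\Gamma$.

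The first step is to reduce the lemma to finding disjoint straight arcs whose walks are routes. Given a straight arc, take in each tube the quadrilateral between each of its segments and the axis. In each cube, take the cone from the vertex over each subarc, prolonged by the radii of the holes at which that subarc enters and leaves. Consecutive pieces share a radius, so they form the piecewise linear image of a disc. One boundary arc of the disc follows the walk. The rest of the disc is mapped injectively and avoids $\Gamma$. Discs arising from disjoint arcs meet only in $\Gamma$. Each disc can be parametrized piecewise linearly by $[0,n]\times[0,1]$, with the prescribed parametrization on the bottom side. These are the required pages.

The second step is to draw disjoint straight arcs for the short walks $p_{ab},q_{ab},p_{bc},q_{bc}$. Give each walk its own segment on each tube that it uses, and let it begin and end on the rims of holes. Each idle edge carries exactly one short walk. On each sphere, we must therefore join distinct points on the rim of the exchange hole to the rims of distinct idle holes. This can be done one arc at a time, since cutting a connected surface along an arc between two different boundary components leaves it connected. The arcs passing over the sphere at $q_{ab}$ are exactly those of the triples $(a,b,\cdot)$.

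The last step is to add the missing idle edges. For each idle edge $q_{ab}p_{bc}$ in turn, choose a simple polygonal path on the sphere at $q_{ab}$. It starts at an unused point on the rim of this edge's hole, otherwise avoids the rims, is transverse to the existing arcs, and crosses every arc $(a,b,\cdot)$. Prolong it backward along an unused segment of the tube, and slightly into the sphere at $p_{bc}$.

A thin band around this path meets the arcs in parallel crosscuts. Replace these crosscuts by nested hairpins inside the band, which run along the tube and turn on the sphere at $p_{bc}$. The arcs remain simple, straight and disjoint. Each hairpin inserts the excursion $q_{ab},p_{bc},q_{ab}$ into a walk of a triple $(a,b,\cdot)$, and every such walk receives at least one. After all idle edges have been treated, every walk is a route. □

*Proof of Theorem 1* The statement about local minimizers follows from Theorem 4(a), proved below. For $m>3$, add the squares of the extra coordinates to the loss.

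For the upper bound on $\varepsilon_{\rm d}$, use Loss 1 and suppose that $S_P'(u;v)\ge-\delta\|v\|_\infty$ for all $v$. Since $\delta<1$, (1) gives $u\in K$. Let $j$ be its depth. Changing one $t_i$ in (2) at unit speed moves $u$ at unit speed in the maximum norm.

If $j\ge1$, we can decrease $t_j$ within $K$, and therefore
$$\rho_{\pi(u)}\le1-j/m+\delta .$$
This holds trivially for $j=0$. If $j<m-1$, we can increase $t_{j+1}$ with any choice of $a_{j+1}$, and therefore
$$\rho^*\ge1-(j+1)/m-\delta .$$
This holds trivially for $j=m-1$. Subtracting gives the bound $1/m+2\delta$.

The lower bounds require two lemmas. Fix an admissible loss, and let $|\cdot|$ be the Euclidean norm. For $x\in E$, define the closed convex cone
$$\mathcal N(x)=\{P\in\mathbb R^k:\ \langle P,x'-x\rangle\ge-o(|x'-x|)\text{ as }x'\to x\text{ in }E\}.$$
Because $\phi$ is locally Lipschitz, $P\in\mathcal N(\phi(u))$ implies that $u$ is d-stationary for $S_P$. For a nonempty open convex semialgebraic set $\Omega\subset(0,\infty)^k$, define the tame set
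$$U(\Omega)=\{x\in E:\ \mathcal N(x)\cap\Omega\ne\emptyset\}.$$
It is nonempty, because a positive linear function attains its minimum on $E$. It is contained in $\phi(\mathbb R^m)$, because at $x=\phi(u)+v$ with $0\ne v\ge0$, every positive linear function decreases in the feasible direction $-v$. Hence $0\le\dim U(\Omega)\le m$.

The first lemma recovers, without convexity, the linear families of distributions on which the arguments of [6,14] rest. It is related to the generic sharpness properties of tame functions in [5].

**Lemma 3** *Suppose that $\Omega\subset\Omega'$ and $\dim U(\Omega)=\dim U(\Omega')$. Then there are $u\in\mathbb R^m$ and a subspace $V\subset\mathbb R^k$ of codimension at most $m$ such that $V\cap\Omega\ne\emptyset$ and $u$ is d-stationary for $S_P$ for every $P\in V\cap\overline{\Omega'}$.*

*Proof of Lemma 3* Since the dimensions agree, there is a point $x=\phi(u)\in U(\Omega)$ near which $U(\Omega')$ is a $C^1$ manifold. Translate so that $x=0$. Let $T$ be the tangent space and $V=T^\perp$. The manifold lies in $E$, so $\mathcal N(0)\subset V$. In particular, $V$ meets $\Omega$.

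The set $\mathcal N(0)\cap\Omega'$ is nonempty and relatively closed in the connected set $V\cap\Omega'$. It suffices to show that it is relatively open. Then $V\cap\Omega'\subset\mathcal N(0)$, and the lemma follows by taking closures.

Let $P\in\mathcal N(0)\cap\Omega'$, and choose $\eta>0$ so that the ball of radius $4\eta$ about $P$ lies in $\Omega'$. Suppose that $P+\nu\notin\mathcal N(0)$ for some $\nu\in V$ with $|\nu|\le\eta$. Then there are $\kappa>0$ and nonzero $x_n\to0$ in $E$ with $\langle P+\nu,x_n\rangle\le-\kappa|x_n|$. Put $\delta_n=\operatorname{dist}(x_n,T)$. Since $\nu\perp T$,
$$\langle P,x_n\rangle+\kappa|x_n|\le\eta\delta_n .$$
Together with $\langle P,x_n\rangle\ge-o(|x_n|)$, this shows that $\delta_n>0$ for large $n$ and that $|x_n|=O(\delta_n)$.

Let $x_n'$ minimize
$$\langle P,x'\rangle+\frac{2\eta}{\delta_n}|x'-x_n|^2\qquad\text{over }\{x'\in E:|x'-x_n|\le\delta_n\}.$$
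Then $|x_n'|=O(\delta_n)$, so $\langle P,x_n'\rangle\ge-o(\delta_n)$. Comparing the objective at $x_n'$ and $x_n$ gives
$$|x_n'-x_n|^2\le\{\tfrac12+o(1)\}\delta_n^2 .$$
For large $n$ we thus have $|x_n'-x_n|\le\frac34\delta_n$, and the ball constraint is inactive. Consequently,
$$P+\frac{4\eta}{\delta_n}(x_n'-x_n)\in\mathcal N(x_n')\cap\Omega' .$$
Hence $x_n'\in U(\Omega')$. However, $x_n'\to0$, $\operatorname{dist}(x_n',T)\ge\delta_n/4$ and $|x_n'|=O(\delta_n)$. This contradicts the tangency of $T$. □

**Lemma 4** *For the top-$r$ problem with $k>m+r$,*
$$\varepsilon_{\rm crit}\ge\min\Big\{1,\frac r{m+1}\Big\}-\frac rk,\qquad \varepsilon_{\rm d}\ge\frac r{m+1}\Big(\frac1{m+r}-\frac1k\Big).$$
*If $r\ge m+2$, the factor $r/(m+1)$ in the second bound can be replaced by $r/m$.*

*Proof of Lemma 4* For the first bound we follow [14]. Let $u$ minimize $S_{P^0}$ for the uniform distribution $P^0$, and let $A=\pi(u)$. Since $u$ is critical, there are $\xi_y\in\partial G_y(u)-\partial H_y(u)$ with $\sum_y\xi_y=0$. Then $u$ is critical for every member of the polytope
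$$\Big\{P\in\Delta:\sum_yP_y\xi_y=0\Big\},$$
which contains $P^0$. Some vertex $P$ of this polytope satisfies $P(A)\le P^0(A)=r/k$. This vertex has at most $m+1$ nonzero entries, so its $r$ largest entries sum to at least $\min\{1,r/(m+1)\}$. The first bound follows.

For the second bound, let $\epsilon$ be the supremum of the excess risk over d-stationary points. For $1/k<t<1/(m+r)$, put
$$\Omega_t=\Big\{P:\ 0<P_y<t\sum_jP_j\text{ for all }y\Big\},\qquad d(t)=\dim U(\Omega_t).$$
The function $d$ is nondecreasing, with values in $\{0,\dots,m\}$.

Suppose that $t<t'$ and $d(t)=d(t')$. Take $u$ and $V$ from Lemma 3, let $A=\pi(u)$, and choose $P^0\in V\cap\Omega_t\cap\Delta$. The point $u$ is d-stationary for every member of the polytope
$$\{P\in V\cap\Delta:\ P_y\le t'\text{ for all }y\}.$$
Some vertex $P$ satisfies $P(A)\le P^0(A)<rt$. At most $m+1$ of its entries lie strictly between $0$ and $t'$. At least $r$ entries equal $t'$, since otherwise the total mass would be at most $(m+r)t'<1$. Hence $\epsilon\ge r(t'-t)$. Each of the at most $m+1$ level intervals of $d$ therefore has length at most $\epsilon/r$, which proves the second bound.

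Finally, let $r\ge m+2$. It suffices to show that the entire interval $\{t:d(t)\ge m-1\}$ has length at most $\epsilon/r$. For such $t$, the set $\phi^{-1}(U(\Omega_t))$ has dimension at least $m-1$. The points at which the subdifferential of a finite convex function on $\mathbb R^m$ has dimension at least two form a set of Hausdorff dimension at most $m-2$, which is empty for $m=1$ [2].

Apply this fact to $\sum_y(G_y+H_y)$. We obtain $u\in\phi^{-1}(U(\Omega_t))$ at which all the sets $\partial G_y(u)$ and $\partial H_y(u)$ are points or segments parallel to one vector $\zeta$. Thus
$$\phi_y'(u;v)=\langle\xi_y,v\rangle+\kappa_y|\langle\zeta,v\rangle|$$
for some $\xi_y\in\mathbb R^m$ and $\kappa_y\in\mathbb R$. It follows that $S_P'(u;\cdot)$ depends on $P$ only through $m+1$ linear functionals.

Choose $P^0\in\Omega_t\cap\Delta$ for which $u$ is d-stationary. The distributions agreeing with $P^0$ on these functionals form a polytope. It has a vertex $P$ with $P(\pi(u))<rt$ and at most $m+2\le r$ nonzero entries. For this vertex $\rho^*=0$, so $\epsilon\ge1-rt$. Therefore $(1-\epsilon)/r\le t<1/r$, as required. □

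To finish the proof of Theorem 1, take $r=m+1$ and $k\to\infty$ in the first bound of Lemma 4. This gives $\sup_L\varepsilon_{\rm crit}=1$. Letting $k\to\infty$ and then $r\to\infty$ in the last bound gives $\sup_L\varepsilon_{\rm d}\ge1/m$. □

*Proof of Theorem 2* Both lower bounds are the case $r=1$ of Lemma 4.

For the convex upper bound, let $\alpha_i=i/(m+1)$ and use the quantile losses [8]
$$\phi_y(u)=\sum_{i=1}^m\{\alpha_i[y-u_i]_++(1-\alpha_i)[u_i-y]_+\},\qquad H_y=0 .$$
At a critical point, $u_i$ is an $\alpha_i$-quantile of $P$. Let $F$ be the distribution function of $P$, and let $n_y=\#\{i:\lceil u_i\rceil=y\}$. The interval $[F(y-1),F(y)]$ contains at least $n_y$ of the $\alpha_i$, and its interior contains at most $n_y$. Hence
$$\frac{n_y-1}{m+1}\le P_y\le\frac{n_y+1}{m+1}.$$
Predicting a class with the largest $n_y$ gives excess risk at most $2/(m+1)$.

For the last bound, use Loss 2. By (1), a d-stationary point lies in $K$, so it corresponds to a vector $z$ in (3). The positive entries of $z$ are distinct. Otherwise, if $z_a=z_b>0$, the risk along $e_a-e_b$ would be concave with a strict kink at $z$, and one of the two directions would be a descent direction.

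Order the support so that $z_{a_1}>\dots>z_{a_j}>0$. Near $z$ on this face,
$$S_P=1-\sum_{i=1}^j\{P_{a_i}-(i-1)\theta\}z_{a_i}.$$
Stationarity gives $P_{a_i}=P_{a_1}+(i-1)\theta$. Thus the predicted class $a_j$ is the most probable class in the support. Summing over $i$ gives $\theta j(j-1)/2\le1$, so $j<q$.

We can therefore move weight from $a_j$ to any class $y$ outside the support while remaining in $K$. The derivative in this direction is $P_{a_j}+\theta-P_y$, which must be nonnegative. The excess risk is thus at most $\theta$. Let $\theta$ decrease to $2/\{q(q-1)\}$, and use $q\ge m/2$. □

*Proof of Theorem 3* For the upper bound, use Loss 3. Let $u\in K$ be d-stationary, and let $F$ be the face of $Q$ whose relative interior contains $x=g(u)$. Stationarity implies that $\langle P,\cdot\rangle$ is constant on $F$.

Suppose that $x$ does not minimize this function over $Q$. The tangent cone of $Q$ at $x$, modulo the directions of $F$, is a pointed polyhedral cone, and $P$ is negative on one of its extreme rays. This ray corresponds to a face $F'$ that has $F$ as a facet, with $\langle P,x'-x\rangle<0$ for all $x'\in F'\setminus F$.

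Any recession direction $v$ of $F'$ is nonnegative, so $\langle P,v\rangle\ge0$. The ray $x+\mathbb R_+v$ must then lie in the bounded face $F$, which forces $v=0$. Thus $F'$ is bounded and supplies a descent direction within $K$, a contradiction. Every vertex of $F$ is therefore optimal, and $\pi(u)$ is Bayes.

For the lower bound, let $P^0$ attain (4), and let $\Omega_t$ be the open ball of radius $t$ about $P^0$. The monotone integer-valued function $\dim U(\Omega_t)$ is constant on some interval $(0,t_0]$. Apply Lemma 3 to $\Omega_{t_n}\subset\Omega_{t_0}$ with $t_n\to0$, obtaining $u_n$ and $V_n$. Along a subsequence, $\pi(u_n)=a$ is constant and $V_n$ converges to a subspace $V$ of codimension at most $m$. This subspace contains $P^0$.

Stationarity and Bayes optimality are unaffected by rescaling $P$. Hence $a$ is Bayes throughout $V_n\cap\Omega_{t_0}$, and by continuity throughout $V\cap\Omega_{t_0}$. If $b$ is also Bayes for $P^0$, then $\langle P,\ell_b-\ell_a\rangle$ is nonnegative near $P^0$ in $V$ and vanishes at $P^0$. Therefore $\ell_b-\ell_a\in V^\perp$, and $D(L)\le m$.

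For ordinary classification, the uniform distribution gives $D(L)=k-1$. The loss (6) attains this dimension. □

*Proof of Theorem 4* (a) On the page of $(a,b,c)$, put $\beta=\rho_b-\rho_c\in[-1,1]$ and $\bar\rho(t)=\sum_jz_j(t)\rho_j$. Then
$$S_P(t,s)=\bar\rho(t)+s^2-s\,w(t)\beta .$$
Let $\xi=\bar\rho(t)-\rho^*\in[0,1]$. On each of the three parts of a route, $z_b(t)\ge w(t)$. Hence $\xi\ge w(t)[\beta]_+$, and
$$S_P(t,s)-\rho^*\ge\xi-\xi^2/4\ge\tfrac34\xi. \tag{8}$$
The value $\rho^*$ is attained at a vertex of $\Gamma$, so (1) and (8) give $\min S_P=\rho^*$. The predicted action has weight at least $1/2$, so its excess risk is at most $2\xi$. This proves (7) on $K$, and (1) extends it to $\mathbb R^3$.

By (1), every local minimizer lies in $K$. Suppose that one is a point $(t,s)$ of a page with $s>0$. The derivative in $s$ is positive at $s=1$, so we must have $s=w(t)\beta/2$. In particular, $\beta>0$ and $0<t<n$. Following the curve $s=w(\cdot)\beta/2$, we see that $t$ is a local minimizer of
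$$h=\bar\rho-(w\beta)^2/4 .$$
On $(0,1)$, $h$ is strictly concave. On $[1,n-1]$, $\bar\rho$ is constant and $w$ increases, so $h$ is strictly decreasing. On $[n-1,n]$, we have $h=\rho_c+w\beta-(w\beta)^2/4$, where $w\beta\in[0,1]$ decreases, so $h$ is again strictly decreasing. Thus $h$ has no local minimizer in $(0,n)$, a contradiction.

Every local minimizer therefore lies in $\Gamma$. It lies either on a closed idle edge incident to some $q_{ab}$, or in the interior of some exchange edge $p_{ab}q_{ab}$. In the second case, stationarity along the edge gives $\rho_a=\rho_b$. In both cases the value of $S_P$ is $\rho_b$.

For each $c\ne b$, the route of $(a,b,c)$ passes through this point at a time when $w>0$. The derivative into that page is $-w(\rho_b-\rho_c)$, and it must be nonnegative. Hence $\rho_b=\rho^*$, so the minimizer is global. By (7), its prediction is Bayes.

(b) We may assume $m=2$, by adding the square of a new coordinate if necessary. Suppose that all local minimizers are global.

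We first show that minimizers can be continued along paths. For a polygonal path $C\subset\Delta$, the set
$$A_C=\{(P,u):P\in C,\ u\in\operatorname{argmin}S_P\}$$
is compact and tame, so it has finitely many components. We claim that each component $A$ projects onto $C$. Its projection is closed. To see that it is open, fix $P$ in the projection, and let $O$ be a small compact neighborhood of the fiber of $A$ over $P$. Then $S_P>\min S_P$ on $\partial O$. For nearby $P'\in C$, a minimizer $u'$ of $S_{P'}$ over $O$ is interior, hence local, hence global. Since the components are at positive distance from each other, $(P',u')\in A$. This proves the claim.

Let $M_a$ be the set of minimizers for distributions whose unique mode is $a$, and let $M_{ab}$ be the set of minimizers for $(e_a+e_b)/2$. By Fisher consistency, $\pi=a$ on $M_a$ and $\pi\in\{a,b\}$ on $M_{ab}$. Also, $M_{ab}\cap M_{ac}\subset M_a$ for $b\ne c$, because a common minimizer for two distributions is a minimizer for their average.

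Give the points of $M_a$ the *color* $a$. Every uncolored point of $\bigcup M_{ab}$ has a unique *type* $\{a,b\}$. Let $u\in M_a$ minimize $S_P$, where $P$ has unique mode $a$. For $b\ne a$, apply the claim to $C=[P,e_a]\cup[e_a,e_b]$. It shows that $u$ is connected to $M_b$ within $M_a\cup M_{ab}\cup M_b$.

Triangulate a large square compatibly with all these sets. Form the graph whose vertices are the colored or typed open cells, with two cells adjacent if one lies in the closure of the other. This graph is finite and planar. It has the following property: for every $b\ne a$, each vertex of color $a$ is joined to a vertex of color $b$ by a path using only the colors $a,b$ and the type $\{a,b\}$.

Repeatedly contract any edge from a vertex of color $a$ to a vertex that has color $a$ or a type containing $a$. Give the merged vertex color $a$, and delete loops and parallel edges. Planarity and the path property are preserved. When no contraction remains, each colored vertex has a neighbor of each of the other $k-1$ colors. The colored vertices then span a nonempty finite simple planar graph of minimum degree at least $k-1\ge6$. This contradicts Euler's formula. □
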